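# Distribution-Free Masking and Swamping Robustness for a Randomly Tuned Multivariate Centered Rank Outlyingness

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every continuous distribution $F$ on the line, centered rank outlyingness $|2F(x)-1|$ is affine invariant, has central intervals of exact probability content, and moves by at most $2\varepsilon$ under contamination $\varepsilon$. We show that this combination survives in $\mathbb R^d$, with a polynomial loss, if a tuning constant is chosen at random. For each accuracy $\eta\le 1/2$ we construct affine invariant outlyingness functions $O_t$, $t\in[0,1]$, whose central regions are convex and have exact content at absolutely continuous distributions. For every such $F$, and all $t$ outside an $F$-dependent set of measure at most $2^{-1/\eta}$, no contamination of size $\eta^{A}$ changes the outlyingness of any point by more than $\eta$. The exponent $A$ depends only on $d$, and the contamination may be chosen with knowledge of $t$. Analogous results hold for random samples and for fixed data sets in general position. For large samples and thresholds between $2\eta$ and $1-2\eta$, they bound all four masking and swamping breakdown points below, uniformly in $F$. Halfspace, spatial and Mahalanobis outlyingness, relabeled by probability content, have no such uniform stability. Our exponent is very large, and we leave open whether one value of $t$ can serve all $F$.

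*AMS 2000 Subject Classification:* Primary 62G35; Secondary 62H05, 52A20

*Key words and phrases:* Nonparametric; Outlier detection; Multivariate ranks; Masking robustness; Swamping robustness; Breakdown point.

## 1 Introduction

A threshold for outlier identification is most useful when it has a probability meaning. One wishes to flag the outermost 5% of a distribution, or to draw its middle half, without knowing its form. One also wishes to be sure that a few contaminants cannot move an outer point deep inside (masking) or an inner point far outside (swamping).

Masking and swamping breakdown points (MBP and SBP) originate with Davies and Gather (1993) and Becker and Gather (1999). Their nonparametric theory is due to Dang and Serfling (2010) and Serfling and Wang (2014). Wang and Serfling (2015) evaluate them for univariate centered rank outlyingness, $O(x,F)=|2F(x)-1|$, and find limiting values that depend on the threshold but not on $F$. Two facts lie behind this. The variable $O(X,F)$ is uniform on $(0,1)$, and

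$$\sup_x|O(x,G)-O(x,F)|\le 2\|G-F\|, \tag{1}$$

where $\|G-F\|=\sup_B|G(B)-F(B)|$. Here we ask whether an affine invariant ordering of $\mathbb R^d$ can have comparable properties.

Many multivariate orderings are available (Barnett, 1976), and any score without ties can be relabeled by probability content (Liu and Singh, 1993). Center-outward transport ranks have exact content by construction (Chernozhukov et al., 2017; Hallin et al., 2021). The existing robustness theory, however, answers other questions.

- Wang and Serfling (2018) treat Mahalanobis, spatial and projection outlyingness on their original scales.
- Konen and Paindaveine (2025), Paindaveine and Passeggeri (2024), and Avella-Medina and González-Sanz (2024) determine when spatial or transport quantiles can be driven to infinity.
- The Glivenko–Cantelli theorems for relabeled spatial ranks and transport ranks reviewed by Hallin and Konen (2024) concern one distribution at a time.
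- Closest in spirit, Brown, Hopkins and Smith (2023) construct affine invariant outlier weights that change little under one replacement. They require a data set with few Mahalanobis outliers, and they do not rank the remaining observations.

The obstacle is that relabeling destroys stability. If $F$ lies in a thin spherical shell, a tiny displacement of the contours carries a point from the innermost rank to the outermost. A stable ranking must therefore follow such a shell to within its thickness, however small that is. Ranking by fixed coordinates avoids the problem but is not invariant. Coordinates built from $d+1$ chosen observations (Chakraborty and Chaudhuri, 1996) are invariant, but those observations can be replaced.

We construct an outlyingness function that overcomes this obstacle in every dimension. It depends on a prescribed accuracy and on a tuning constant $t$. For each $t$ it is a deterministic, affine invariant functional. For each absolutely continuous $F$, all but an exponentially small set of $t$ give an analogue of (1) at that accuracy. No moment, smoothness, symmetry or shape condition is imposed.

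Section 2 collects definitions and standard tools. Section 3 states the main theorem, derives the MBP and SBP bounds, and gives two negative results. Section 4 presents the construction, whose core is a geometric result on steering a depth region away from random flats. Proofs are in the Appendix. We borrow random thresholds from reproducible learning (Impagliazzo et al., 2022), iterated sampling from Clarkson et al. (1996), and the passage from anti-exchange to extreme elements from the theory of convex geometries (Edelman and Jamison, 1985).

## 2 Background definitions and tools

### 2.1 Outlyingness on the probability scale

All distributions on $\mathbb R^d$ considered here are assumed not to be concentrated on a hyperplane. We call $O(x,F)\in[0,1]$ a *centered rank outlyingness* if it has the following properties.

- **(C1)** $O(gx,F\circ g^{-1})=O(x,F)$ for every affine bijection $g$.
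- **(C2)** The central regions $\{x:O(x,F)\le\lambda\}$ are convex.
- **(C3)** If $X\sim F$ is absolutely continuous, then $O(X,F)$ is uniform on $(0,1)$, and the central regions with $\lambda<1$ are bounded.

The *relabeling* of a score $u(x,F)$ is the function

$$O(x,F)=F\{y:u(y,F)\le u(x,F)\}. \tag{2}$$

For a data set $\mathbb X_n$ with empirical distribution $F_n$, we put $O(x,\mathbb X_n)=O(x,F_n)$. Under (2), $nO(x,\mathbb X_n)$ is the rank of $x$ among the data.

Let $\tau(F)$ be the supremum of the $F$-masses of zero sets of nonzero polynomials of degree at most 2. Put

$$p=d(d+3)/2,\qquad \theta=1/(4p+4).$$

We say that $\mathbb X_n$ is in *general position* if $\tau(F_n)\le p/n$. An absolutely continuous $F$ has $\tau(F)=0$, and its samples are almost surely in general position.

### 2.2 Masking and swamping robustness

Let $\mathbb X_{n,k}$ range over the data sets obtained from $\mathbb X_n$ by $k$ arbitrary replacements. With extrema taken over both $x$ and $\mathbb X_{n,k}$, the four indices of Serfling and Wang (2014) are

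$$\begin{aligned}
\gamma_M(\lambda,k)&=\sup\{O(x,F):O(x,\mathbb X_{n,k})\le\lambda\}, &
\lambda_M(\gamma,k)&=\inf\{O(x,\mathbb X_{n,k}):O(x,F)>\gamma\},\\
\gamma_S(\lambda,k)&=\inf\{O(x,F):O(x,\mathbb X_{n,k})>\lambda\}, &
\lambda_S(\gamma,k)&=\sup\{O(x,\mathbb X_{n,k}):O(x,F)\le\gamma\}.
\end{aligned}$$

Write $O_n^*$ and $O_n^{**}$ for the infimum and supremum of $O(\cdot,\mathbb X_n)$. Then $\mathrm{MBP}^{(A)}$, $\mathrm{MBP}^{(B)}$, $\mathrm{SBP}^{(A)}$ and $\mathrm{SBP}^{(B)}$ are the least fractions $k/n$ at which $\gamma_M$, $\lambda_M$, $\gamma_S$ and $\lambda_S$ reach $1$, $O_n^*$, $0$ and $O_n^{**}$, respectively. We allow replacement by inliers as well as outliers.

### 2.3 Two background lemmas

For a random point $\xi$ in a $p$-dimensional real vector space, define its halfspace depth and depth regions by

$$\varphi_\xi(\omega)=\inf\{\Pr(\xi\in H):H\ni\omega\text{ a closed halfspace}\},\qquad D_s(\xi)=\{\varphi_\xi\ge s\}.$$

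We abbreviate $D(\xi)=D_\theta(\xi)$. These are nonrandom sets, determined by the law of $\xi$.

**Lemma 1** *Let $0<s\le 1/(p+1)=4\theta$.*

*(i) The function $\varphi_\xi$ is upper semicontinuous. The set $D_s(\xi)$ is nonempty, compact and convex, and it lies in every open convex set carrying the law of $\xi$.*

*(ii) If $C$ is closed and convex and $\Pr(\xi\notin C)<\theta$, then $D(\xi)\subset C$.*

*(iii) For the empirical law of $m$ points, $D_s$ is the intersection of the convex hulls of all subfamilies of $m-\lceil sm\rceil+1$ points. It is thus a polytope whose number of faces is bounded in terms of $m$ and $p$.*

For (i), see Donoho and Gasko (1992) and Rousseeuw and Ruts (1999). Parts (ii) and (iii) follow from the separation theorem. The next lemma is the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Chapters 12–13).

**Lemma 2** *Let $Z_m$ be the largest discrepancy between a law and the empirical law of $m$ independent copies, over a class of VC dimension $v$. Then*

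$$\Pr(Z_m>\beta)\le 8(m+1)^v e^{-m\beta^2/32}.$$

*In particular $EZ_m=O(\sqrt{\log m/m})$, uniformly in the law.*

We apply this to half-lines, ellipsoids and halfspaces. For halfspaces, $Z_m$ also bounds the uniform error of the sample depth $\hat\varphi$. Points of positive sample depth lie in the convex hull of the sample. We may therefore fix $M=M(p)$ such that, with $c=1/(M+1)$, independent copies of any $\xi$ satisfy

$$\Pr\big(D(\xi)\not\subset\operatorname{conv}\{\xi_1,\dots,\xi_M\}\big)\le c/4. \tag{3}$$

## 3 MBP and SBP Results

### 3.1 A uniformly stable centered rank outlyingness

**Theorem 3** *For each $d$ there is a finite $A=A(d)$ with the following property. Let $0<\eta\le1/2$ and $\varepsilon=\eta^A$. There is a family $O_t$, $t\in[0,1]$, depending only on $d$ and $\eta$, such that:*

*(i) Every $O_t$ is a centered rank outlyingness of the form (2).*

*(ii) For every $F$ with $\tau(F)\le\varepsilon$, there is a set $T_F\subset[0,1]$ of measure at least $1-2^{-1/\eta}$ such that, for $t\in T_F$,*

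$$\sup_x|O_t(x,G)-O_t(x,F)|\le\eta \tag{4}$$

*for all $G$ with $\|G-F\|\le\varepsilon$. Moreover, $\lambda-\eta\le F\{O_t(\cdot,F)\le\lambda\}\le\lambda$ for all $\lambda\in[0,1]$.*

*(iii) Let $F$ be absolutely continuous, $t\in T_F$, and $\mathbb X_n$ a random sample from $F$ with $n\ge d/\varepsilon$. With probability at least $1-\eta$, (4) holds simultaneously for all $G$ with $\|G-F_n\|\le\varepsilon$.*

**Corollary 4** *On the event in Theorem 3(iii), every $k\le\varepsilon n$ satisfies*

$$\gamma_M(\lambda,k)\le\lambda+\eta,\quad \lambda_M(\gamma,k)\ge\gamma-\eta,\quad \gamma_S(\lambda,k)\ge\lambda-\eta,\quad \lambda_S(\gamma,k)\le\gamma+\eta.$$

*Consequently all four breakdown points of $O_t$ exceed $\varepsilon$ at all thresholds in $(2\eta,1-2\eta)$.*

**Remarks.** (a) The set $T_F$ depends only on the uncontaminated distribution. One may draw $t$ at random and publish it. The contaminants may then depend on $t$, on the data, and on the point to be masked or swamped.

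(b) Part (ii) applies to any fixed data set in general position with $n\ge p/\varepsilon$. For $t\in T_{F_n}$, at most $\eta n$ observations share a rank, and $\varepsilon n$ replacements move no rank by more than $\eta n$. For $p\le k\le 2^{-A}n$, the choice $\eta=(k/n)^{1/A}$ bounds the effect of $k$ replacements by $n^{1-1/A}k^{1/A}$.

(c) The theorem has three limitations. The family depends on $\eta$. We do not prove that a single $t$ belongs to every $T_F$. Finally, the exponent produced by the proof is far too large for practical use, so the result is one of existence. □

### 3.2 Standard outlyingness functions and the role of dimension

We compare three familiar scores:

- negative halfspace depth;
- spatial outlyingness $|E\{(x-X)/|x-X|\}|$, the usual extension of centered rank outlyingness;
- Mahalanobis distance based on affine equivariant functionals $\mu(F)$ and $\Sigma(F)\succ0$, which extends scaled deviation outlyingness.

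**Proposition 5** *Let $d\ge2$ and $0<\varepsilon<1/2$, and let $O$ be the relabeling of one of these scores. There are absolutely continuous $F,G$ with $\|G-F\|\le\varepsilon$ for which $\sup_x|O(x,G)-O(x,F)|$ is*

*(i) equal to $1$, for halfspace depth;*

*(ii) at least $1-2\varepsilon$, for spatial outlyingness;*

*(iii) greater than $1/5$, for Mahalanobis distance with any fixed choice of $(\mu,\Sigma)$.*

**Proposition 6** *At an absolutely continuous elliptical distribution, every centered rank outlyingness equals the relabeled Mahalanobis distance. If $F$ is uniform on a ball and (4) holds for all $G$ with $\|G-F\|\le\varepsilon$, where $\varepsilon,\eta<1$, then*

$$\varepsilon\le \frac1d\log\frac1{1-\eta}.$$

**Remarks.** (a) Proposition 5(iii) holds however high the ordinary breakdown points of $\mu$ and $\Sigma$ may be. It concerns a fixed pair of functionals and makes no claim about randomly tuned pairs.

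(b) Proposition 6 applies to each $t$ separately. Thus $O_t$ gives the customary answer in elliptical models, and tuning cannot remove the dependence on $d$ from Theorem 3. □

## 4 Construction of the Outlyingness Function

### 4.1 Quadratic orderings and sampling schemes

Let $V$ be the space of polynomials of degree at most 2 on $\mathbb R^d$, modulo constants. It has dimension $p$. Let $Q\subset V$ be the open convex set of those with positive definite quadratic part. Each $q\in Q$ orders $\mathbb R^d$ by nested ellipsoids and has the rank function

$$R_F(q,x)=F\{y:q(y)\le q(x)\}.$$

For $x\ne y$, define the *wall* $W(x,y)=\{q\in V:q(x)=q(y)\}$, which is a hyperplane. Put $W(x,x)=\emptyset$. If a convex subset of $Q$ misses $W(x,y)$, all its members order $x$ and $y$ alike. We therefore seek a convex subset of $Q$ that depends stably on $F$ and is met by few walls.

The construction starts from two random objects.

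- The point $\xi^\circ\in Q$ is the squared Mahalanobis distance function formed from the sample mean and covariance of $d+1$ independent observations from $F$, conditioned to be affinely independent.
- The wall $W=W(X,Y)$ is formed from independent $X,Y\sim F$.

Note that $\Pr(q\in W)\le\tau(F)$ for every $q\in Q$.

A *flat* is an affine subspace of $V$, with the empty set regarded as a flat of dimension $-1$. A *scheme* produces an output from finitely many mutually independent copies of a random point $\xi\in Q$ and a random flat $\Phi$. Its *size* is the number of copies used. Our schemes use only the following operations:

- forming sample depth regions, intersections, convex hulls, faces and affine hulls;
- taking the mean $\operatorname{cen}(P)$ of the vertices of a polytope $P$;
- selecting the first flat in a list that meets a given polytope;
- selecting a uniformly random entry of a list.

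A scheme does not depend on the laws of its inputs. Its operations are Borel, and the law of its output is equivariant under linear automorphisms of $V$. Schemes may be composed.

A scheme may also involve finitely many *tuning levels* in $[2\theta,3\theta]$. These are held fixed when the law of the output is formed. We write $E_t$ for the average over independent uniform tuning levels. For a given random flat $\Phi$, put

$$h(\xi)=\Pr\big(\Phi\cap D(\xi)\ne\emptyset\big).$$

### 4.2 Steering a depth region away from random flats

The first lemma places an observable polytope between two depth regions.

**Lemma 7** *For $0<\beta<\theta$, there are schemes without tuning levels that produce from $\xi$ a polytope $P\subset Q$ and a point $\xi'\in Q$ such that $D(\xi')\subset D(\xi)$ and*

$$\Pr\big(D(\xi')\subset P\subset D(\xi)\big)\ge1-\beta.$$

*The number of faces of $P$ is bounded in terms of $\beta$ and $p$.*

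Call flats $\Phi_0,\dots,\Phi_M$ *separable in* a set $D$ if some $\Phi_a$ misses $\operatorname{conv}\bigcup_{b\ne a}(\Phi_b\cap D)$. This property passes to subsets of $D$. Distinct points are always separable, but flats of positive dimension need not be, even when disjoint. The next lemma gives the sufficient condition on which the construction rests.

**Lemma 8** *Let $T=(M+1)2^M+2$, and let $P_1\supset\dots\supset P_T$ be convex sets. For $S\subset\{0,\dots,M\}$ put*

$$C_j(S)=\operatorname{conv}\bigcup_{b\in S}(\Phi_b\cap P_j). \tag{5}$$

*Suppose that*

*(a) the sets $\Phi_a\cap P_1$ are pairwise disjoint, and*

*(b) whenever $j<T$ and $a\notin S$, the set $\Phi_a\cap P_{j+1}$ is either contained in or disjoint from $C_j(S)$.*

*Then $\Phi_0,\dots,\Phi_M$ are separable in $P_T$.*

Separability lets us shed a fixed fraction of the flats.

**Lemma 9** *For $0<\delta<1$, there is a scheme $\xi^+\in Q$ with one tuning level such that $D(\xi^+)\subset D(\xi)$ at every value of that level. Suppose that $h(\xi)\ge\delta$, and that $M+1$ independent copies of $\Phi$ fail to be separable in $D(\xi)$ with probability at most $\frac18(\delta/2)^{M+1}$. Then*

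$$E_t\,h(\xi^+)\le(1-c/4)\,h(\xi).$$

Condition (b) of Lemma 8 can be enforced by avoiding certain flats of lower dimension. This permits an induction on dimension.

**Proposition 10** *For $-1\le r\le p-1$ and $\delta>0$, there are a number $\kappa>0$ and a scheme $\xi^*\in Q$, depending only on $p,r,\delta$, with the following properties. For every random point $\xi\in Q$ and every random flat $\Phi$ of dimension at most $r$, we have $D(\xi^*)\subset D(\xi)$ at all tuning levels. If also $\Pr(q\in\Phi)\le\kappa$ for all $q\in Q$, then $E_t\,h(\xi^*)\le\delta$.*

No useful bound on size is claimed here. Repeated application at one fixed accuracy nevertheless gives polynomial size.

**Proposition 11** *There are $a_0,\kappa_0>0$, depending only on $d$, such that for $0<\delta\le1/2$ some scheme $\xi\in Q$ of size at most $\delta^{-a_0}$, with inputs $(\xi^\circ,W)$, satisfies*

$$E_t\Pr\big(W\cap D(\xi)\ne\emptyset\big)\le\delta/2\qquad\text{whenever }\tau(F)\le\kappa_0\delta.$$

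### 4.3 The outlyingness function

Given $\eta$, put $L=\lceil1/\eta\rceil$ and $\delta=(\eta/(6L))^2$. Take $L$ versions $\xi^1,\dots,\xi^L$ of the scheme in Proposition 11, each with its own tuning levels. Encode all the levels in one number $t\in[0,1]$, so that uniform $t$ gives independent uniform levels. Let $\varphi_l(\cdot,F)$ be the depth function of $\xi^l$ under $F$.

With $\psi(s)=\min\{1,(s/\theta-1)_+\}$ and $\sup\emptyset=0$, define

$$v_l(F)=E\,\psi\Big(\sup_{q\in W}\varphi_l(q,F)\Big),\qquad w_l(F)=\frac{v_l(F)-\min_i v_i(F)}{\delta}.$$

The quantity $v_l$ is a smoothed probability of meeting a wall:

$$\Pr\big(W\cap D_{2\theta}(\xi^l)\ne\emptyset\big)\le v_l(F)\le\Pr\big(W\cap D(\xi^l)\ne\emptyset\big). \tag{6}$$

Finally, let $O_t$ be the relabeling (2) of the score

$$u(x,F)=\max_{l\le L}\{u_l(x,F)-w_l(F)\},\qquad u_l(x,F)=\sup_{q\in Q}\Big\{R_F(q,x)-\Big(3-\frac{\varphi_l(q,F)}{\theta}\Big)_+\Big\}. \tag{7}$$

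Thus a point is scored by its largest rank among deep quadratic orderings, with a penalty on versions whose deep orderings disagree too often.

## Appendix

**Proof of Lemma 7.** By Lemma 2, take enough copies of $\xi$ that $\sup|\hat\varphi-\varphi_\xi|\le\theta$ with probability at least $1-\beta$. Put $P=\{\hat\varphi\ge2\theta\}$ and $\xi'=\operatorname{cen}\{\hat\varphi\ge4\theta\}$. On the stated event,

$$D_{3\theta}(\xi)\subset P\subset D(\xi)\quad\text{and}\quad\xi'\in D_{3\theta}(\xi).$$

Lemma 1(ii) gives $D(\xi')\subset D_{3\theta}(\xi)$, and Lemma 1(iii) bounds the number of faces. □

**Proof of Lemma 8.** For $a\notin S$, write $a\prec_jS$ if $\Phi_a$ meets $C_j(S)$. There are $(M+1)2^M$ such pairs $(a,S)$, and the relations decrease with $j$. Hence $\prec_j$ and $\prec_{j+1}$ coincide for some $j<T$. Fix this $j$ and call the common relation $\prec$. If $a\prec S$, then $\Phi_a\cap P_{j+1}$ meets $C_{j+1}(S)\subset C_j(S)$. By (b),

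$$a\prec S\ \Longrightarrow\ \Phi_a\cap P_{j+1}\subset C_j(S). \tag{8}$$

Call $S$ *closed* if no $a\notin S$ satisfies $a\prec S$. The empty set is closed. For any $S$, the set $\bar S=S\cup\{a:a\prec S\}$ is closed, because (8) gives $C_{j+1}(\bar S)\subset C_j(S)$.

Let $S$ be a maximal closed proper subset of $\{0,\dots,M\}$. It suffices to show that $S$ omits only one index $a$, since then $\Phi_a$ misses $C_j(S)\supset C_T(S)$.

Suppose that distinct $a,b$ are omitted. By maximality, $\overline{S\cup\{a\}}$ and $\overline{S\cup\{b\}}$ contain all indices. Thus $a\prec S\cup\{b\}$ and $b\prec S\cup\{a\}$. Choose $x\in\Phi_a\cap C_{j+1}(S\cup\{b\})$. This point is not in $C_{j+1}(S)$, since $S$ is closed, and it is not in $\Phi_b$, by (a). Hence

$$x=\alpha y+(1-\alpha)z,\qquad 0<\alpha<1,\quad y\in\Phi_b\cap P_{j+1},\quad z\in C_{j+1}(S).$$

By (8), $y=\alpha'x'+(1-\alpha')z'$ with $0\le\alpha'\le1$, $x'\in\Phi_a$ and $z'\in C_j(S)$. Therefore

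$$\frac{x-\alpha\alpha'x'}{1-\alpha\alpha'}=\frac{\alpha(1-\alpha')z'+(1-\alpha)z}{1-\alpha\alpha'}.$$

The left side lies in the flat $\Phi_a$, and the right side lies in $C_j(S)$. This contradicts the closedness of $S$. □

**Proof of Lemma 9.** Choose $0<\beta<\theta$ and an integer $K$ such that

$$\beta+8\beta/\theta+(1-\delta/2)^K\le c/(8M). \tag{9}$$

Take enough copies of $\xi$ that $\sup|\hat\varphi-\varphi_\xi|\le\beta$ with probability at least $1-\beta$. For the tuning level $s$, put $P=\{\hat\varphi\ge s\}$. Inspect $K$ copies of $\Phi$, and let $\xi^+=\operatorname{cen}(\Phi\cap P)$ for the first copy that meets $P$. If none does, let $\xi^+=\operatorname{cen}(P)$.

Write $D_s=D_s(\xi)$, $D=D(\xi)$ and $h=h(\xi)$. With probability at least $1-\beta$,

$$D_{s+\beta}\subset P\subset D_{s-\beta}. \tag{10}$$

Since $\xi^+\in P$, Lemma 1(ii) gives $D(\xi^+)\subset D_{s-\beta}\subset D$.

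Put $g(s)=\Pr(\Phi\cap D_s\ne\emptyset)$. This function is nonincreasing and is at most $h$ for $s\ge\theta$. The average of $g(s-\beta)-g(s+\beta)$ over $[2\theta,3\theta]$ is therefore at most $2\beta h/\theta$. So at least half of the levels satisfy

$$g(s-\beta)-g(s+\beta)\le4\beta h/\theta. \tag{11}$$

It suffices to prove $h(\xi^+)\le(1-c/2)h$ at each such level. This is clear if $g(s-\beta)\le h/2$. Assume instead that $g(s-\beta)>h/2\ge\delta/2$.

Let $\nu$ be the law of $\Phi$ conditioned to meet $D_{s-\beta}$. Extend the $K$ copies to an infinite sequence, and let $\Phi^*\sim\nu$ be the first that meets $D_{s-\beta}$. By (9) and (11), the following three statements hold together except with probability $c/(8M)$:

- the inclusions (10) are valid;
- $\Phi^*$ meets $D_{s+\beta}$;
- the index of $\Phi^*$ is at most $K$.

When they hold, $\Phi^*$ is the flat selected by the scheme, and so $\xi^+\in\Phi^*\cap D$.

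Take independent repetitions $(\xi_b^+,\Phi_b^*)$, $1\le b\le M$, and an independent $\Phi_0^*\sim\nu$. The density of $\nu$ relative to the law of $\Phi$ is at most $2/\delta$. Hence these $M+1$ flats are separable in $D$ with probability at least $7/8$. By exchangeability, $\Phi_0^*$ misses

$$C=\operatorname{conv}\bigcup_{b\ge1}(\Phi_b^*\cap D)$$

with probability at least $7c/8$. By the preceding paragraph and (3), $C$ contains $D(\xi^+)$ except with probability $c/8+c/4$. Thus $\Phi_0^*$ misses $D(\xi^+)$ with probability at least $c/2$. Since $D(\xi^+)\subset D_{s-\beta}$, we obtain

$$h(\xi^+)\le(1-c/2)\,g(s-\beta)\le(1-c/2)h.\qquad\square$$

**Proof of Proposition 10.** For $r=-1$, take $\xi^*=\xi$. Let $r\ge0$ and assume the result for $r-1$. It is enough to attain the bound $3\delta$ for arbitrary $0<\delta<1$. With $T$ as in Lemma 8, put $\zeta=\frac18(\delta/2)^{M+1}$. Choose $0<\beta<\theta$ with $(2T+1)\beta\le\delta\zeta/2$.

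*Step 1: avoiding flats of lower dimension.* Start from $\xi_0=\xi$. Given $\xi_j$, apply Lemma 7 with this $\beta$ to obtain $P_j$ and $\xi_j'$. If $j<T$, continue as follows.

Draw $P_j$ and copies $\Phi_0,\dots,\Phi_M$ of $\Phi$ independently, and define $C_j(S)$ by (5). For every pair $a\notin S$, consider all nonempty faces of the polytope $\Phi_a\cap C_j(S)$, including the polytope itself. List those of their affine hulls that differ from $\Phi_a$. Each listed flat has dimension at most $r-1$ and lies in some $\Phi_a$.

The list has length at most $B=B(\beta,p)$. Pad it to length $B$ with empty flats, and let $\Psi_j$ be a uniformly random entry. Under the hypothesis on $\Phi$,

$$\Pr(q\in\Psi_j)\le(M+1)\kappa\qquad(q\in Q).$$

Let $\xi_{j+1}$ be the output of the scheme for dimension $r-1$ and accuracy $\beta/B$, applied to $(\xi_j',\Psi_j)$ with fresh tuning levels. Choose $\kappa$ small enough that the guarantee for this scheme applies, and also that $(M+1)^2\kappa\le\delta\zeta/2$. At all tuning levels,

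$$D(\xi_{j+1})\subset D(\xi_j')\subset D(\xi_j).$$

*Step 2: separability.* Choose the tuning levels at random. Given them, draw $P_0,\dots,P_T,\Phi_0,\dots,\Phi_M$ independently. Consider three events.

1. $D(\xi_j')\subset P_j\subset D(\xi_j)$ for all $j\le T$. This fails with probability at most $(T+1)\beta$.
2. For every $j<T$, no flat in the list formed from $P_j,\Phi_0,\dots,\Phi_M$ meets $D(\xi_{j+1})$. For each $j$, the expected number that do is at most $B(\beta/B)$. So this fails with probability at most $T\beta$.
3. No $\Phi_a$ that meets $Q$ is contained in another $\Phi_b$. Conditioning on $\Phi_a$ and fixing a point of $\Phi_a\cap Q$ shows that this fails with probability at most $(M+1)^2\kappa$.

Suppose all three occur. Then the $P_j$ are nested, and $P_{j+1}$ misses every flat in the $j$th list. The boundary of $\Phi_a\cap C_j(S)$ relative to $\Phi_a$ is covered by listed flats. The convex set $\Phi_a\cap P_{j+1}$ misses this boundary, which gives condition (b) of Lemma 8.

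If $a\ne b$ and $\Phi_a\cap\Phi_b\cap P_0$ is nonempty, then by the third event its affine hull differs from $\Phi_a$. That hull is listed for $j=0$ and $S=\{b\}$, so it misses $P_1$. This gives condition (a).

By Lemma 8, the flats are separable in $P_T$, and hence in $D(\xi_T')$. The total failure probability is at most $\delta\zeta$. By Markov's inequality, outside a set of tuning levels of measure $\delta$, separability in $D(\xi_T')$ fails with probability at most $\zeta$.

*Step 3: trimming.* Starting from $\xi_T'$, apply Lemma 9 a total of $J$ times with fresh tuning levels, where $(1-c/4)^J\le\delta$. Call the result $\xi^*$, and let $h_0\ge h_1\ge\dots\ge h_J$ be the successive values of $h$. The depth regions decrease, so $D(\xi^*)\subset D(\xi)$.

Outside the exceptional set of Step 2, the separability hypothesis holds at every stage. Each application then reduces the mean of $h_i\mathbf 1\{h_i\ge\delta\}$ by the factor $1-c/4$. Hence

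$$E_t\,h(\xi^*)\le\delta+\delta+(1-c/4)^J\le3\delta.\qquad\square$$

**Proof of Proposition 11.** Put $K=\lceil8/\delta\rceil$ and $\xi_0=\xi^\circ$. Given $\xi_j$, apply Lemma 7 with $\beta=\theta/2$ to obtain $P$ and $\xi_j'$. Let $\Phi$ be the first of $K$ copies of $W$ that meets $P$, or the empty flat if none does. Apply Proposition 10 to $(\xi_j',\Phi)$, with $r=p-1$, accuracy $1/8$ and fresh tuning levels, to obtain $\xi_{j+1}$. Since $\Pr(q\in\Phi)\le K\tau(F)\le9\kappa_0$, its hypothesis holds for small $\kappa_0$.

Write $h_j=\Pr(W\cap D(\xi_j)\ne\emptyset)$. With probability at least $1/2$ we have $D(\xi_{j+1})\subset P\subset D(\xi_j)$. If $h_j\ge1/K$, it follows that

$$\Pr\big(\Phi\cap D(\xi_{j+1})\ne\emptyset\big)\ge\frac12\,h_{j+1}\sum_{i=0}^{K-1}(1-h_j)^i\ge\frac{h_{j+1}}{4h_j}.$$

The average of the left side over the new levels is at most $1/8$. So the corresponding average of $h_{j+1}$ is at most $h_j/2$. If $h_j<1/K$, then $h_{j+1}<1/K$. Thus

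$$E_th_{j+1}\le\tfrac12E_th_j+1/K.$$

Taking $J=\lceil\log_2(4/\delta)\rceil$ gives $E_th_J\le2^{-J}+2/K\le\delta/2$.

Lemma 7 and Proposition 10 were used only at fixed accuracies. The sizes therefore obey $N_{j+1}\le C(N_j+K)$ with $C=C(d)\ge1$. Hence $N_J\le(2C)^JK\le\delta^{-a_0}$ for a suitable $a_0$. □

**Proof of Theorem 3.** Let $N\le\delta^{-a_0}$ be the size of each $\xi^l$. The quantities $L$, $1/\delta$ and $N$ are bounded by powers of $1/\eta$. Since $\eta\le1/2$, constants depending on $d$ can be absorbed into such powers.

*Step 1: properties (C1)–(C3).* Each $\varphi_l$ attains a value of at least $3\theta$ on $Q$, so $0\le u_l\le1$. Any $q$ outside the compact set $D_{2\theta}(\xi^l)$ contributes a negative value in (7). The expression maximized there is jointly upper semicontinuous in $(q,x)$. Hence the supremum is attained and $u$ is Borel. Some $w_l$ vanishes, so also $0\le u\le1$.

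An affine bijection $g$ acts linearly on $V$ by $q\mapsto q\circ g^{-1}$. This action preserves $Q$, and every ingredient of (7) is equivariant. This proves (C1). Each $R_F(q,\cdot)$ is a nondecreasing function of the convex function $q$. So $u$ and $O_t$ have convex sublevel sets, which is (C2).

Let $F$ have density $f$, and suppose that $F\{u=z\}>0$ for some $z$. The boundary of the convex set $\{u\le z\}$ is Lebesgue null. We can therefore choose an interior point $x$ of that set such that $u(x,F)=z$ and $x$ is a Lebesgue density point of $\{f>0\}$. Let $(l,q)$ attain the maximum at $x$. Then $R_F(q,y)\le R_F(q,x)$ throughout a small closed ball $U$ about $x$, and consequently

$$F\{y:q(x)<q(y)\le\max_Uq\}=0.$$

By strict convexity, this set contains an open half of $U$, which has positive $F$-mass. This is a contradiction.

Thus $u(X,F)$ has a continuous distribution, and $O_t(X,F)$ is uniform. Moreover $u(x,F)\ge R_F(q_0,x)$ for some fixed $q_0\in Q$. So $u$ and $O_t$ tend to $1$ as $|x|\to\infty$. This proves (C3) and part (i).

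*Step 2: the score has no large clusters.* Define

$$T_F=\{t:\min_lv_l(F)\le\delta\}.$$

Suppose $\tau(F)\le\kappa_0\delta$. By (6), Proposition 11 and Markov's inequality, each $v_l$ exceeds $\delta$ with probability at most $1/2$ over $t$. These events are independent, so $T_F$ has measure at least $1-2^{-L}$.

Fix $t\in T_F$. Only indices with $w_l\le1$ can attain the maximum in (7), and these have $v_l\le2\delta$. For such an $l$, choose $q_0\in D_{3\theta}(\xi^l)$ and put

$$e(x)=F\{y:W(x,y)\cap D_{2\theta}(\xi^l)\ne\emptyset\}.$$

For $y$ outside the set just displayed, all members of the convex set $D_{2\theta}(\xi^l)$ order $x$ and $y$ alike. Hence

$$R_F(q_0,x)\le u_l(x,F)\le R_F(q_0,x)+e(x).$$

By (6), $Ee(X)\le2\delta$, so $F\{e>\sqrt\delta\}\le2\sqrt\delta$. Also, $R_F(q_0,X)$ falls in any interval $I$ with probability at most $|I|+\tau(F)$, since every level set of $q_0$ has mass at most $\tau(F)$. Summing over the relevant $l$ gives

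$$F\{u(\cdot,F)\in I\}\le L\big(|I|+3\sqrt\delta+\tau(F)\big)=\eta/2+L\big(|I|+\tau(F)\big). \tag{12}$$

For large $A$, all atoms of $u(X,F)$ therefore have mass at most $\eta$. This gives the last assertion of (ii).

*Step 3: a perturbation bound.* Put $f_l(x,y)=\psi(\sup_{q\in W(x,y)}\varphi_l(q,F))$. Let $\Delta(G)$ be the largest of the four quantities

$$\sup_{q,x}|R_G(q,x)-R_F(q,x)|,\qquad \max_l\sup_q|\varphi_l(q,G)-\varphi_l(q,F)|,$$

$$\max_l\Big|\int f_l\,d(G\times G)-\int f_l\,d(F\times F)\Big|,\qquad \sup_z\big|(G-F)\{u(\cdot,F)\le z\}\big|.$$

Then $|v_l(G)-v_l(F)|\le2\Delta(G)/\theta$, and (7) yields

$$\sup_x|u(x,G)-u(x,F)|\le\rho:=6\Delta(G)/(\theta\delta).$$

Hence $O_t(x,G)$ lies between the two numbers $G\{u(\cdot,F)\le u(x,F)\pm2\rho\}$. By (12),

$$\sup_x|O_t(x,G)-O_t(x,F)|\le\Delta(G)+\eta/2+L\big(2\rho+\tau(F)\big).$$

There is thus a constant $b=b(d)$ such that (4) holds whenever $t\in T_F$ and both $\Delta(G)$ and $\tau(F)$ are at most $\eta^b$.

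*Step 4: contamination.* Suppose $\|G-G'\|\le\varepsilon$ and $G'$ gives mass at most $\varepsilon$ to every hyperplane. A tuple of $d+1$ observations is affinely dependent with probability at most $d\varepsilon$ under $G'$, and at most $2d\varepsilon$ under $G$. So the two laws of $\xi^\circ$ differ by at most $4(d+1)\varepsilon$ in total variation. The same bound holds for $W$. The two laws of each $\xi^l$ then differ by at most $4(d+1)N\varepsilon$, and so

$$\Delta(G)\le\Delta(G')+4(d+1)N\varepsilon. \tag{13}$$

Taking $G'=F$ and $A$ large proves (ii).

*Step 5: sampling.* Let $F$ be absolutely continuous. We claim that

$$E\Delta(F_n)\le CLN^2n^{-1/9},\qquad C=C(d). \tag{14}$$

Lemma 2 handles the first and fourth quantities in $\Delta$. The third involves $L$ bounded V-statistics of order 2, each with mean absolute error $O(n^{-1/2})$.

For the second, fix $l$ and let $\pi_n$ and $\pi$ be the laws of $\xi^l$ under $F_n$ and $F$. Given the sample, generate $m$ independent copies from $\pi_n$ by drawing sample indices uniformly, redrawing any affinely dependent tuple. Let $\hat\pi$ be their empirical law. By Lemma 2, the expected halfspace discrepancy between $\hat\pi$ and $\pi_n$ is $O(\sqrt{\log m/m})$.

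Except with probability $(m(d+1)N)^2/n$, the indices first drawn are all distinct. Given distinct indices, almost surely no redraw occurs, and the $m$ copies are independent with law $\pi$. The expected halfspace discrepancy between $\hat\pi$ and $\pi$ is therefore at most

$$O(\sqrt{\log m/m})+(m(d+1)N)^2/n.$$

The triangle inequality with $m=\lceil n^{1/4}\rceil$, summed over $l$, proves (14).

Now let $n\ge d/\varepsilon$. For large $A$, Markov's inequality gives $\Delta(F_n)\le\eta^b/2$ with probability at least $1-\eta$. Almost surely, $F_n$ gives each hyperplane mass at most $d/n\le\varepsilon$. Applying (13) with $G'=F_n$, and then Step 3, proves (iii). □

**Proof of Corollary 4.** Making $k$ replacements moves $F_n$ by at most $k/n$ in total variation, so the four inequalities follow from (4). By (C3), $O_t(\cdot,F)$ has infimum $0$ and supremum $1$. Hence $O_n^*\le\eta$ and $O_n^{**}\ge1-\eta$. At thresholds in $(2\eta,1-2\eta)$, none of the four indices can therefore reach its breakdown value. □

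**Proof of Proposition 5.** For (i) and (ii), let $F$ be uniform on $\{1\le|x|\le1+\sigma\}$, and let $e_1$ be the first coordinate vector. Both scores are strictly increasing in $|x|$ on this shell, so $O(e_1,F)=0$.

(i) Let $G$ be $F$ conditioned on $\{x_1<1\}$. Then $\|G-F\|\to0$ as $\sigma\to0$. The point $e_1$ has depth zero under $G$, so $O(e_1,G)=1$.

(ii) Write $U_v$ for the uniform law on the ball of radius $\sigma$ about $v$, and put $G=(1-\varepsilon)F+\varepsilon U_{-2e_1}$. As $\sigma\to0$, the spatial outlyingness under $G$ at a point of the shell with direction $x$ converges uniformly to

$$\Big|(1-\varepsilon)\alpha x+\varepsilon\frac{x+2e_1}{|x+2e_1|}\Big|,$$

where $\alpha=\alpha(d)>0$. By the triangle inequality, the unique maximum over unit vectors is at $x=e_1$. Hence $\liminf_{\sigma\to0}O(e_1,G)\ge1-\varepsilon$.

(iii) Let $v_0,\dots,v_d$ be the vertices of a regular simplex inscribed in the unit sphere. Let $v_0'$ be the reflection of $v_0$ in the opposite facet. Fix an integer $J\ge1/\varepsilon$ and put

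$$G_i=\frac1{d+1}\Big(\sum_{j=1}^dU_{v_j}+\Big(1-\frac iJ\Big)U_{v_0}+\frac iJU_{v_0'}\Big),\qquad0\le i\le J.$$

Suppose that $\sup_x|O(x,G_i)-O(x,G_{i+1})|\le1/5$ for all $i<J$ and all $\sigma$. We show by induction that the squared Mahalanobis distance $q_i$ of $G_i$, suitably rescaled, converges to $|x|^2$ as $\sigma\to0$. For $i=0$, symmetry forces $\mu=0$ and $\Sigma\propto I$.

Assume the claim for $i$, and fix $0<r<1$. The $d$ fixed balls carry mass at least $1/2$, and on them $q_i\to1$. For small $\sigma$, therefore,

$$\sup_{|x|\le1-r}O(x,G_i)+\tfrac12\le\inf_{|x|\ge1+r}O(x,G_i).$$

A gap of at least $1/10$ remains for $G_{i+1}$. So some sublevel ellipsoid of $q_{i+1}$ lies between the balls of radii $1-r$ and $1+r$. Since $r$ is arbitrary, the claim follows for $i+1$.

In particular $\mu(G_J)\to0$. But $G_J$ is the reflection of $G_0$, so $\mu(G_J)$ is the center of the reflected simplex, a fixed nonzero point. This is a contradiction. □

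**Proof of Proposition 6.** By (C1) we may take the distribution to be spherical. Then (C1) and (C2) give $O(x,F)=g(|x|)$ with $g$ nondecreasing. Let $H$ be the continuous distribution function of $|X|$. By (C3),

$$g(r)=\Pr\big(g(|X|)\le g(r)\big)\ge H(r),\qquad1-g(r)=\Pr\big(g(|X|)\ge g(r)\big)\ge1-H(r).$$

Thus $g=H$.

Now let $F$ be uniform on the unit ball. Let $G$ be uniform on that ball stretched by the factor $1/(1-\varepsilon)$ along $e_1$. Then $\|G-F\|=\varepsilon$, $O(e_1,F)=1$ and $O(e_1,G)=(1-\varepsilon)^d$. Hence (4) requires $1-\eta\le(1-\varepsilon)^d\le e^{-\varepsilon d}$. □
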